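# The Worst-Case Strength of Cutting Planes for Hypergraph Clustering with Identical Modules

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how well cutting planes bound the number of external pins in the hypergraph clustering model for the design of main frame computers. There are $m$ identical modules with non-binding cut capacities, and every net has at most $r$ items. We admit all valid inequalities that use the pin variables of at most $q<m$ modules. The resulting bound is compared with the best assignment to modules enlarged by a factor $\beta$, where $2\le\beta\le m$. With $R=\min\{r,m/\beta\}$, the worst-case ratio lies between $(1-o(1))\gamma$ and $\gamma+2$ as $R\to\infty$, where

$$\gamma=\frac{q}{m}\cdot\frac{\ln R}{\ln (m/(m-q))}.$$

The lower bound persists after adding all hypercycle inequalities and all inequalities obtained from the graph clustering polytope by the translation of Ferreira et al. For $q\le m/2$ we also construct instances with $n$ items, polynomially many nets and ratio $\Omega(\log n/\log\log n)$.

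**Key Words:** clustering problem, cutting planes, Dantzig–Wolfe bound, hypergraph partitioning problem, integrality gap, multiple knapsack problem

## 1 Introduction

Ferreira, Grötschel, Kiefl, Krispenz, Martin and Weismantel [F93] modelled the assignment of electronic components to modules by three polytopes of increasing accuracy: the multiple knapsack polytope $MK$, the graph clustering polytope $C$ and the hypergraph clustering polytope $HC$. They showed how inequalities pass from $MK$ to $C$ and from $C$ to $HC$, and proposed to approach $HC$ through the two simpler polytopes. Cutting plane methods for the simpler problems were subsequently developed in [FMW96] and [FMSWW98].

In this paper we ask how far this approach can go. We grant a complete description of $MK$, every inequality that the rule of [F93] translates from $C$, and the hypercycle inequalities of [F93]. We also grant *every* valid inequality in which the pin variables of at most $q$ modules occur, with no restriction on its assignment variables. Already for $q=1$ this includes the Dantzig–Wolfe bound, the hypergraph analogue of the column generation bound of [JMN93].

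For identical modules with non-binding cut capacities, we determine the worst-case gap in the number of external pins, up to a factor $1+o(1)$ and an additive term 2. Suppose, for instance, that net sizes are unrestricted and that the integer solution may use twice the area. Then the gap is $(1+o(1))\ln m$ for $q=1$, and it is still $(1+o(1))\ln m$ for every $q=o(m)$. It is bounded if and only if $m-q\le m^{1-\Omega(1)}$. Thus a bounded gap requires further inequalities that involve almost all modules at once.

The closest earlier results are upper bounds. For graphs, Bansal et al. [B14] turn a fractional cover by small sets into a partition, losing a constant factor in the cut values and a factor $2+\varepsilon$ in the sizes. For hypergraphs with terminals in place of area constraints, Chekuri and Ene [CE11] show that a relaxation treating each module separately has gap at most $3/2$, whatever the net sizes. Our examples show that no constant bound holds when area constraints and large nets occur together. We know of no earlier unbounded lower bound in our setting, even for $q=1$.

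The worst-case comparison of classes of inequalities follows Goemans [G95]. Inequalities supported on few blocks of variables are studied, for other integer programs, in [DMW18] and [CGL23].

Section 2 defines the relaxations. Section 3 proves the upper bound by adapting a known rounding method. Section 4 contains the main construction, which converts a gap between chromatic and fractional chromatic number into a gap for $HC$. Section 5 uses a projective plane to obtain much smaller instances.

## 2 The Model and Its Relaxations

### The Assignment Polytope

An instance consists of a set $N$ of $n$ items with weights $f_i\ge0$, a set $M=\{1,\dots,m\}$ of modules of common capacity $F>0$, and a list of nonempty nets $T_t\subseteq N$, $t\in Z$.

For an assignment $a\colon N\to M$, let $B(k)=a^{-1}(k)$. We call $a$ *$\beta$-feasible* if $f(B(k))\le\beta F$ for all $k$, and *feasible* if this holds for $\beta=1$. We always assume that a feasible assignment exists.

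A set of items *cuts* a net if it contains some, but not all, of the items of that net. With $a$ we associate the 0/1 vectors $x^a,y^a$, where $x^a_{ik}=1$ if $a(i)=k$ and $y^a_{tk}=1$ if $B(k)$ cuts $T_t$. The number of external pins of $a$ is $\sum_{t,k}y^a_{tk}$. A net that meets $\lambda\ge2$ modules contributes $\lambda$ to this sum, and a net inside one module contributes 0. Let $\mathrm{OPT}_\beta$ be the least number of external pins of a $\beta$-feasible assignment, and set

$$P:=\operatorname{conv}\{(x^a,y^a)\mid a\text{ feasible}\}.$$

If the cut capacities are non-binding, $P$ is the face of $HC$ on which all items are assigned. For identical modules, the internal cost in the objective (3.17) of [F93] is constant on $P$, and we omit it.

### Inequalities of Bounded Width

The *width* of a linear inequality in $(x,y)$ is the number of modules $k$ for which some $y_{tk}$ has a nonzero coefficient. For $1\le q<m$, let $P_q$ be the set of points that satisfy all inequalities of width at most $q$ valid for $P$. The inequalities of $MK$ have width 0. The constraints defining $HC$ have width at most 1.

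The valid inequalities that use only a given set of variables describe the projection of $P$ onto those variables. Hence we have the following criterion.

**(2.1)** A point $(x,y)$ lies in $P_q$ if and only if, for every $Q\subseteq M$ with $|Q|=q$, there is a random feasible assignment $a$ with $\mathbb E\,x^a=x$ and $\mathbb E\,y^a_{tk}=y_{tk}$ for all $t\in Z$, $k\in Q$.

### Inequalities Derived from the Graph Model

Two classes of inequalities in [F93] can have large width. Let $E$ be the set of pairs of items that share a net. The polytope $C$ has the variables $x$ and $\eta\in[0,1]^E$. For every feasible assignment $a$ it contains the point $(x^a,\eta^a)$, where $\eta^a_{ij}=1$ exactly if $a(i)\ne a(j)$.

If $c^Tx+b^T\eta\le c_0$ is valid for $C$, with $c\ge0$ and $b\le0$, then by [F93, Theorem 4.4]

$$c^Tx+\frac12\sum_{t\in Z}\Big(\sum_{\{i,j\}\subseteq T_t}b_{ij}\Big)\sum_{k\in M}y_{tk}\le c_0 \tag{2.2}$$

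is valid for $HC$.

The hypercycle inequalities [F93, Theorem 4.3] are indexed by a module $k$ and by certain sets $H$ of at least two nets. When all items are assigned, they read

$$\sum_{l\ne k}\ \sum_{t\in H}y_{tl}\ge2. \tag{2.3}$$

Let $P_q^+$ consist of the points of $P_q$ that satisfy all inequalities (2.2) and (2.3). Denote the minima of $\sum_{t,k}y_{tk}$ over $P_q$ and $P_q^+$ by $\mathrm{LP}_q$ and $\mathrm{LP}_q^+$. Then $\mathrm{LP}_q\le\mathrm{LP}_q^+\le\mathrm{OPT}_1$.

Throughout, $r\ge2$ is an upper bound on the net sizes, $2\le\beta\le m$, and

$$\alpha:=\frac qm,\qquad \tau:=\ln\frac1{1-\alpha},\qquad R:=\min\Big\{r,\frac m\beta\Big\},\qquad \gamma:=\frac\alpha\tau\ln R .$$

Note that $\tau\ge\alpha$ and $R\ge1$. We write $[L]=\{1,\dots,L\}$.

## 3 An Upper Bound for the Gap

We sample sets repeatedly and give each item to the first set that contains it. This method is used in [KT02], [CE11] and [B14]. Here we need an analysis with the exact leading term.

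**Theorem 3.1:** Every instance as in section 2 with nets of size at most $r$ satisfies $\mathrm{OPT}_\beta\le(\gamma+2)\,\mathrm{LP}_q$ for $1\le q<m$ and $2\le\beta\le m$.

*Proof:* Let $(x,y)\in P_q$ and put $y_t:=\sum_k y_{tk}$. Consider an infinite sequence of independent rounds. In each round, choose a $q$-set $Q\subseteq M$ uniformly, draw an assignment according to (2.1), and *offer* the disjoint sets $B(k)$, $k\in Q$. Each item is offered with probability $\alpha$. The expected number of offered sets that cut $T_t$ is $\alpha y_t$.

Execute the rounds as long as the items not yet offered weigh more than $\beta F$. This process stops almost surely. From each offered set, form a *piece* consisting of its items that were not offered earlier. The items left at the end form one more piece, the *remainder*.

Put the remainder on module 1. Then put the other pieces, one at a time, on a currently least loaded module. These pieces weigh at most $F$ each, and the least load is at most $F$ because $f(N)\le mF$. Since $\beta\ge2$, the resulting assignment is $\beta$-feasible.

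Fix a net $t$. Let $\sigma$ be the number of executed rounds at whose start some item of $T_t$ has not been offered. The event $\sigma>j$ depends only on the first $j$ rounds. The union bound shows that its probability is at most $r(1-\alpha)^j$. Markov's inequality, applied to the weight not yet offered, gives the bound $(m/\beta)(1-\alpha)^j$. Write $\lceil(\ln R)/\tau\rceil=(\ln R)/\tau+\varphi$ with $0\le\varphi<1$. Using $(1-\alpha)^\varphi\le1-\alpha\varphi$, we obtain

$$\mathbb E\,\sigma\le\sum_{j\ge0}\min\{1,R(1-\alpha)^j\}\le\frac{\ln R}{\tau}+\varphi+\frac{(1-\alpha)^\varphi}{\alpha}\le\frac{\ln R}{\tau}+\frac1\alpha .$$

Let $Y$ count the sets offered in the first $\sigma$ rounds that cut $T_t$. By Wald's identity, $\mathbb E\,Y=\alpha y_t\,\mathbb E\,\sigma\le(\gamma+1)y_t$.

A piece that meets $T_t$ comes from one of these $Y$ sets, or comes from a set containing all of $T_t$, or is the remainder. At most one piece is of the last two kinds. So $T_t$ meets at most $Y+1$ pieces.

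If $T_t$ meets two or more pieces, then the first round that offers an item of $T_t$ offers a set that cuts it. This has probability at most $\sum_{j\ge0}(1-\alpha)^j\alpha y_t=y_t$. A net inside one piece has no external pins. Hence the expected number of external pins of net $t$ is at most $\mathbb E\,Y+y_t\le(\gamma+2)y_t$. Summing over $t$ gives the claim. ■

## 4 Instances That Attain the Bound

### A Cheap Fractional Point

Given a number $L$, call a set of items *thin* if it meets at most $|Z|/L$ nets. The following lemma is used in both of our constructions.

**Lemma 4.1:** Suppose that all weights are 1, $F$ is an integer, all nets have the same size, and $\mathrm{OPT}_1\ge2|Z|$. Let $W\subseteq N$ be a random set such that

1. $\Pr(i\in W)=\alpha$ for every item $i$;
2. $|W|\le qF$ and $|N\setminus W|\le(m-q)F$ always hold;
3. $W$ is a union of thin sets, whose expected number is at most $\nu$.

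Then
$$\mathrm{LP}_q^+\le\Big(\frac{\nu+q}{\alpha L}+2\Big)|Z|.$$

*Proof:* Subsets of thin sets are thin, so we may take the thin sets to be disjoint. List the items of $W$ one thin set after another, and fill the modules $1,\dots,q$ in this order. Changing modules splits the list at most $q-1$ times. Each nonempty intersection of a thin set with a module accounts for at most $|Z|/L$ external pins. Thus the first $q$ modules have at most $(\nu+q)|Z|/L$ external pins in expectation.

Put $N\setminus W$ feasibly on the other modules. Then permute the first $q$ modules uniformly at random, and likewise the last $m-q$. By condition 1, every item is now on every module with probability $1/m$. Let $y'_t$ be the probability that $B(1)$ cuts $T_t$, and set $x_{ik}:=1/m$ and $y'_{tk}:=y'_t$ for *all* $k\in M$. By relabelling the modules we obtain the distribution required in (2.1) for each $Q$. Therefore

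$$(x,y')\in P_q,\qquad \sum_{t,k}y'_{tk}\le\frac{\nu+q}{\alpha L}|Z|.$$

It remains to satisfy (2.2) and (2.3). The set of feasible assignments is invariant under all permutations of items and of modules. The average of their incidence vectors is therefore a point $(x,\bar y)\in P$ in which all entries of $\bar y$ have the same value $y_0$. Since $\mathrm{OPT}_1\ge2|Z|$, we have $y_0\ge2/m$. Put $\varepsilon:=2/(my_0)$ and $y:=(1-\varepsilon)y'+\varepsilon\bar y$. Then $(x,y)\in P_q$, its cost is within the asserted bound, and $y_{tk}\ge2/m$ for all $t,k$.

The left side of (2.3) is now at least $4(m-1)/m\ge2$. For (2.2), averaging over the feasible assignments gives a point $(x,\bar\eta)\in C$. Since $b\le0$ and $\sum_k y_{tk}\ge2$, the left side of (2.2) is at most

$$c^Tx+\sum_{ij\in E}b_{ij}\le c^Tx+b^T\bar\eta\le c_0 .$$

Thus $(x,y)\in P_q^+$. ■

### A Family of Sets

The *disjointness graph* of nonempty sets $A_1,\dots,A_h$ has the node set $[h]$, with $u,u'$ adjacent if $A_u\cap A_{u'}=\emptyset$. For $s$-subsets of $[D]$, its fractional chromatic number is at most $D/s$. Logarithmic gaps between chromatic and fractional chromatic number are classical, as Kneser graphs show [L78]. We need a gap with leading constant 1, which is best possible by [L75], and include a proof by standard probabilistic arguments.

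We use Harris' inequality [H60]: under a product measure on the subsets of a finite set, the probability of an intersection of decreasing events is at least the product of their probabilities.

**Lemma 4.2:** Let $h$ be sufficiently large and $\ell:=\ln h$. There are integers $s,D,\kappa$ and $s$-subsets $A_1,\dots,A_h$ of $[D]$ whose disjointness graph is not $\kappa$-colourable, where

$$\frac Ds=\Theta(\ell^6),\qquad \kappa=\Big(1-O\Big(\frac{\ln\ell}{\ell}\Big)\Big)\frac Ds\,\ell .$$

*Proof:* Set

$$\mu:=\lceil\ell^3\rceil,\quad K:=4\mu^2,\quad D:=K\mu,\quad s:=\lceil(1-2/\ell)\mu\rceil,\quad \kappa:=\lfloor(K-1)(\ell-14\ln\ell)\rfloor .$$

These numbers satisfy the two estimates. Choose $A'_1,\dots,A'_h\subseteq[D]$ by including each element in each set independently with probability $1/K$. By Chernoff's bound, $|A'_u|$ differs from $\mu$ by more than $2\mu/\ell$ with probability at most $2h^{-4/3}$. So, with probability $1-o(1)$, all sizes lie between $s$ and $2\mu$.

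A *container* is a family of subsets of $[D]$ of one of two kinds: all sets containing a given element, or all sets containing at least one of $K$ given two-element sets, which need not be distinct. There are at most $D^{2K}$ containers. Each is an increasing event of probability at most $1/K$.

Every pairwise intersecting family of nonempty sets of size at most $2\mu$ lies in a container. This is clear if the sets have a common element. Otherwise fix a member $A$, and for each $j\in A$ fix a member $A^j$ that avoids $j$. Every member contains a pair $\{j,j'\}$ with $j\in A$ and $j'\in A^j$, and there are at most $(2\mu)^2=K$ such pairs.

By Harris' inequality, a random set lies outside $\kappa$ given containers with probability at least

$$(1-1/K)^\kappa\ge e^{-\kappa/(K-1)}\ge\ell^{14}/h.$$

These containers therefore cover all $h$ sets with probability at most $\exp(-\ell^{14})$. The number of choices of $\kappa$ containers is at most $D^{2K\kappa}=\exp(O(\ell^{13}\ln\ell))$. Hence, with probability $1-o(1)$, the size bounds hold and the disjointness graph of the $A'_u$ is not $\kappa$-colourable.

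Finally, let $A_u$ be any $s$-subset of $A'_u$. This can only add edges. ■

### The Instance

Take the sets of Lemma 4.2 and put $L:=mD$. The items have weight 1 and are the pairs

$$(u,v),\qquad u\in[h],\quad v\in[L]^{A_u}.$$

Thus $n=hL^s$. We set $F:=n/m$, which is an integer. For each $\omega\in Z:=[L]^D$ there is a net

$$T_\omega:=\{(u,\omega|_{A_u})\mid u\in[h]\}$$

of size $h$.

On each net, an assignment induces a colouring of $[h]$ by modules. We show that this colouring is usually proper, unless the assignment is expensive anyway.

The tool is the van den Berg–Kesten–Reimer inequality [R00], in the following special case. Let $\mathcal E$ be an event in a finite product probability space. Let $\mathcal E\,\square\,\mathcal E$ be the set of points $\omega$ for which there are two disjoint sets of coordinates such that agreement with $\omega$ on either set guarantees $\mathcal E$. Then $\Pr(\mathcal E\,\square\,\mathcal E)\le\Pr(\mathcal E)^2$.

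**Lemma 4.3:** With $\theta:=\beta h/m$, this instance satisfies

$$\mathrm{OPT}_\beta\ge\frac{\kappa(1-\theta)}{1+\kappa\theta}\,|Z| .$$

*Proof:* Let $a$ be a $\beta$-feasible assignment with $z|Z|$ external pins. Choose $\omega\in Z$ uniformly. Let $\mathcal E_k$ be the event that $T_\omega$ meets $B(k)$, and let $\lambda$ be the number of modules that $T_\omega$ meets. Every item lies in a fraction $L^{-s}$ of the nets, so

$$\Pr(\mathcal E_k)\le\beta FL^{-s}=\theta,\qquad \sum_k\Pr(\mathcal E_k)=\mathbb E\,\lambda\le z+1 .$$

Suppose $\lambda\le\kappa$. Then $u\mapsto a(u,\omega|_{A_u})$ is not a proper colouring of the disjointness graph. So there are $u,u'$ with $A_u\cap A_{u'}=\emptyset$ whose items in $T_\omega$ lie on the same module $k$. Agreement with $\omega$ on $A_u$ guarantees $\mathcal E_k$, and so does agreement on $A_{u'}$. Thus $\omega\in\mathcal E_k\,\square\,\mathcal E_k$. It follows that

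$$\Pr(\lambda\le\kappa)\le\sum_k\Pr(\mathcal E_k)^2\le\theta(z+1).$$

A net with $\lambda>\kappa$ has more than $\kappa$ external pins. Hence $z\ge\kappa(1-\theta(z+1))$, and solving for $z$ gives the claim. ■

**Theorem 4.4:** Let $1\le q<m$ and $2\le\beta\le m$, and let $R=\min\{r,m/\beta\}$ exceed a sufficiently large absolute constant. There is an instance with $m$ identical modules, unit weights and nets of size at most $r$ such that $\mathrm{OPT}_\beta>0$ and

$$\mathrm{OPT}_\beta\ge\Big(1-O\Big(\frac{\ln\ln R}{\ln R}\Big)\Big)\,\gamma\,\mathrm{LP}_q^+ .$$

The implied constant is absolute, and the instance does not depend on $q$.

*Proof:* Use the instance above with $h:=\lfloor R/(\ln R)^8\rfloor\le r$. Then $\ell=\ln R-O(\ln\ln R)$, $\theta\le(\ln R)^{-8}$ and $\kappa\theta=O(1/\ln R)$. Lemmas 4.2 and 4.3 yield

$$\mathrm{OPT}_\beta\ge\Big(1-O\Big(\frac{\ln\ln R}{\ln R}\Big)\Big)\frac Ds\,(\ln R)\,|Z| . \tag{4.1}$$

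In particular, $\mathrm{OPT}_1\ge\mathrm{OPT}_\beta\ge2|Z|$.

We now apply Lemma 4.1. For $j\in[D]$ and $w\in[L]$, the set

$$N_{jw}:=\{(u,v)\mid j\in A_u,\ v_j=w\}$$

is thin, because it meets only nets with $\omega_j=w$. Put

$$d:=\lceil L(1-e^{-\tau/s})\rceil\le L\tau/s+1.$$

Choose independent uniform $d$-subsets $V_1,\dots,V_D$ of $[L]$. Let $W'$ be the union of the sets $N_{jw}$ with $w\in V_j$. Each item belongs to $W'$ with probability

$$\alpha':=1-(1-d/L)^s\ge1-e^{-\tau}=\alpha .$$

Moreover, $|W'|=\alpha'n$ for every outcome, since exactly $(L-d)^s$ items are missed for each $u$.

Let $W$ be a uniform subset of $W'$ of size $\alpha n=qF$. Then $W$ satisfies the three conditions of Lemma 4.1 with $\nu=Dd$. Consequently,

$$\frac{\mathrm{LP}_q^+}{|Z|}\le\frac{Dd+q}{\alpha L}+2\le\frac Ds\cdot\frac\tau\alpha+\frac1q+\frac1D+2=\big(1+O(\ell^{-6})\big)\frac Ds\cdot\frac\tau\alpha .$$

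Comparison with (4.1) proves the theorem. ■

By the *worst-case gap* of a bound we mean the supremum of $\mathrm{OPT}_\beta$ divided by that bound, over the instances with $\mathrm{OPT}_\beta>0$. Theorems 3.1 and 4.4 place the worst-case gaps of both $\mathrm{LP}_q$ and $\mathrm{LP}_q^+$ between $(1-o(1))\gamma$ and $\gamma+2$.

**Corollary 4.5:** Let $\beta=2$, let the net sizes be unrestricted, and let $m\to\infty$ with $1\le q=q(m)<m$. The following hold for both $\mathrm{LP}_q$ and $\mathrm{LP}_q^+$.

1. If $q=o(m)$, the worst-case gap is $(1+o(1))\ln m$.
2. The worst-case gap is bounded if and only if $m-q\le m^{1-\varepsilon}$ for some fixed $\varepsilon>0$ and all large $m$.
3. If $q=m-1$, the worst-case gap is at most 3.

*Proof:* Here $\gamma=(\alpha/\tau)\ln(m/2)$. The first statement follows because $\alpha/\tau\to1$ as $\alpha\to0$.

For $\alpha\le1/2$ we have $\alpha/\tau\ge1/(2\ln2)$, and for $\alpha\ge1/2$ we have $\gamma=\Theta((\ln m)/\tau)$. So $\gamma$ is bounded exactly when $\tau=\Omega(\ln m)$, which is the second statement.

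If $q=m-1$, then $\tau=\ln m$ and $\gamma\le1$. ■

The hypercycle inequalities have width $m-1$. By the third statement, this width suffices in principle for a constant gap. By the first, these particular inequalities do not provide one, even together with (2.2) and all inequalities of width $o(m)$.

## 5 Instances of Polynomial Size

In section 4 the number of items is superpolynomial in $m$. In terms of $n$, Theorem 3.1 gives the upper bound $\ln n+2$. We now show that this is correct up to a factor $O(\log\log n)$ when $q\le m/2$. The idea is to replace the $s$ independent coordinates of an item by $s$ values of a linear map on a two-dimensional space.

### A Family of Lines

For a prime $p$, the points and lines of the projective plane $PG(2,p)$ are the one- and two-dimensional subspaces of $\mathbb F_p^3$. There are $\Pi:=p^2+p+1$ of each, and every point lies on $p+1$ lines.

The next lemma is related in spirit to the lower bounds for $\varepsilon$-nets of lines in the real plane [A12], [BS18], but does not use them.

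**Lemma 5.1:** Let $p$ be a sufficiently large prime and $s:=\lfloor\ln p/(4\ln\ln p)\rfloor$. There is a set $X$ of at most $p$ points of $PG(2,p)$ such that every set of at most $p/10$ points is missed by some line containing at least $s$ points of $X$.

*Proof:* Draw $p$ points independently and uniformly, and let $X$ be the set of points drawn. Fix a set $J$ of $\lfloor p/10\rfloor$ points, and call a line *free* if it misses $J$. At least $p^2/2$ lines are free. Put

$$g_i:=\tfrac12p^2(20s)^{-i},\qquad 0\le i\le s .$$

Since $(20s)^s\le p^{1/4}$, we have $g_i\ge p^{7/4}/2$.

At any moment, the *level* is the largest $i\le s$ such that at least $g_i$ free lines contain at least $i$ distinct points drawn so far. The level never decreases. We show that it is very likely to reach $s$.

Suppose the level is $i<s$. Let $\mathcal L$ be the family of free lines with exactly $i$ drawn points. Then $|\mathcal L|\ge g_i-g_{i+1}\ge g_i/2$. The number $\Delta$ of lines of $\mathcal L$ through the next point has mean

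$$\mu=\frac{|\mathcal L|(p+1)}{\Pi}\ge\frac{g_i}{2(p+1)}\ge\frac{p^{3/4}}5 .$$

Two distinct lines share exactly one point, so

$$\mathbb E\,\Delta(\Delta-1)=|\mathcal L|(|\mathcal L|-1)/\Pi\le\mu^2.$$

Thus $\operatorname{Var}\Delta\le\mu$. Call the draw *bad* if $\Delta<\mu/2$ or the point was drawn before. Draws at level $s$ are never called bad. By Chebyshev's inequality, given any history, a draw is bad with probability at most $4/\mu+1/p\le p^{-1/2}$.

A draw at level $i<s$ that is not bad increases the number of free lines with at least $i+1$ drawn points by at least $g_i/(4(p+1))$. The number of such draws at level $i$ is therefore at most

$$\frac{4(p+1)g_{i+1}}{g_i}+1=\frac{p+1}{5s}+1 .$$

If level $s$ is not reached, at most $(p+1)/5+s\le p/2$ draws are not bad. So at least $p/2$ draws are bad, which has probability at most $2^pp^{-p/4}$.

There are at most $(2p^2)^{p/10}$ choices of $J$, and $(2p^2)^{p/10}\,2^pp^{-p/4}\to0$. Hence some outcome reaches level $s$ for every $J$. ■

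### The Instance

We use the Loomis–Whitney inequality [LW49]: for a finite set $\Gamma$, the squared size of a subset of $\Gamma^3$ is at most the product of the sizes of its three projections onto pairs of coordinates.

**Theorem 5.2:** There is a constant $\delta>0$ such that, for infinitely many $n$, some instance with $n$ items of weight 1, identical modules and at most $n^{3/2}$ nets satisfies

$$\mathrm{OPT}_\beta\ge\delta\,\frac{\ln n}{\ln\ln n}\,\mathrm{LP}_q^+>0$$

for all $1\le q\le m/2$ and $2\le\beta\le n^{1/35}$.

*Proof:* Take $p,s,X$ from Lemma 5.1. Let $U$ be the set of lines containing at least $s$ points of $X$, and let $h:=|U|\le2p^2$. Put $\Gamma:=\mathbb F_p^{16}$ and $L:=|\Gamma|$.

The items are the pairs $(u,v)$, where $u\in U$ and $v\colon u\to\Gamma$ is linear. For each linear map $\omega\colon\mathbb F_p^3\to\Gamma$ there is a net

$$T_\omega:=\{(u,\omega|_u)\mid u\in U\}.$$

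Set $m:=2L$ and $F:=hL$. Then $n=hL^2\le p^{35}$ and $|Z|=L^3\le n^{3/2}$. In particular, $\beta\le p$.

*The integer optimum.* Let $a$ be $\beta$-feasible and choose $\omega$ uniformly. Put $\pi_{uk}:=\Pr\big(a(u,\omega|_u)=k\big)$. Then

$$\sum_k\pi_{uk}=1,\qquad \pi_{uk}\le\theta:=\beta F/L^2\le2p^{-13}.$$

Let $u_1,u_2,u_3\in U$ have no common point. There is a basis $e_1,e_2,e_3$ of $\mathbb F_p^3$ such that $u_i$ is spanned by the two vectors other than $e_i$. Identify $\omega$ with $(\omega(e_1),\omega(e_2),\omega(e_3))\in\Gamma^3$. By the Loomis–Whitney and Cauchy–Schwarz inequalities, the three corresponding items of $T_\omega$ lie on one module with probability at most

$$\sum_k\sqrt{\pi_{u_1k}\pi_{u_2k}\pi_{u_3k}}\le\sqrt\theta\,\sum_k\sqrt{\pi_{u_1k}\pi_{u_2k}}\le\sqrt\theta .$$

We have $h^3\sqrt\theta=O(p^{-1/2})$. So, for at least half of the nets, this happens for no such triple.

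Consider one of these nets. Any three lines whose items share a module are concurrent. Hence all lines whose items lie on a given module pass through one point. Choosing such a point for each module that the net meets gives a set of points meeting every line of $U$. By Lemma 5.1, the net meets more than $p/10$ modules. Therefore

$$\mathrm{OPT}_\beta\ge p|Z|/20. \tag{5.1}$$

*The fractional point.* Since $\mathrm{LP}_q^+$ is nondecreasing in $q$, it suffices to treat $q=m/2=L$. Represent each point of $X$ by a fixed nonzero vector. For each $u\in U$, fix a set $A_u$ of $s$ points of $X$ on $u$. The sets

$$N_{jw}:=\{(u,v)\mid j\in A_u,\ v(j)=w\},\qquad j\in X,\ w\in\Gamma,$$

are thin, and every item lies in exactly $s$ of them.

Select each of these sets independently with probability $1-2^{-1/s}\le1/s$, and let $W$ be the union of the selected sets. Every item lies in $W$ with probability $1/2=\alpha$. Condition 2 of Lemma 4.1 holds because $qF=(m-q)F=n$. Also $\mathrm{OPT}_1\ge2|Z|$ by (5.1). With $\nu=pL/s$, the lemma gives

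$$\mathrm{LP}_q^+\le(2p/s+4)|Z|\le3p|Z|/s .$$

Together with (5.1), this shows $\mathrm{OPT}_\beta\ge(s/60)\,\mathrm{LP}_q^+$, and $s=\Omega(\ln n/\ln\ln n)$. Finally, $\mathrm{LP}_q^+>0$ follows from (5.1) and Theorem 3.1. ■

We close with the limits of these results. The lower bounds are asymptotic and say nothing about the range $m\le30$ reported in [F93]. In that range, and under our assumptions, Theorem 3.1 gives $\mathrm{OPT}_2\le(2+\ln15)\,\mathrm{LP}_1\le4.71\,\mathrm{LP}_1$.

Since $\mathrm{OPT}_1\ge\mathrm{OPT}_2$, both lower bounds also hold when the capacities must be met exactly. The upper bound needs $\beta\ge2$ and does not enforce cut capacities. We leave open whether the factor $\ln\ln n$ in Theorem 5.2 can be removed.
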